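# Near-Optimal Model Distributed Inference without Channel State Information: Approximation Schemes and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipelined inference tasks that share an edge network must choose compression rates and resource shares before link capacities are known. Gholami et al. bound the accuracy that dual descent loses in this setting. Two terms of their bound persist as the step size shrinks: the bias of the channel estimator and the assumed error of a non-convex solver. We remove both.

We assume i.i.d. channels, or channels modulated by an observed finite Markov chain, with a known second-moment bound and strictly feasible delay targets. For $K$ tasks with stationary demand, and with other parameters fixed, our controller needs $O(\epsilon^{-2}\log(K/\epsilon))$ slots to meet every expected average delay constraint and come within an $\epsilon$ fraction of the accuracy range of the optimum. The dependence on $\epsilon$ is optimal up to logarithms.

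For bounded pipeline depth, the computation is fully polynomial on every fixed network. It is polynomial for each fixed $\epsilon$ on bounded-degree planar and bounded-density geometric networks, and polynomial on arbitrary networks when each task has load $O(\epsilon^2)$. Some restriction is necessary: a small constant gap is NP-hard to attain even on stars with three-stage pipelines.

## 1 Introduction

A neural network that is too large for one edge device can be split into stages and run as a pipeline. The activations passed between stages then compete for bandwidth, and compressing them trades accuracy for throughput. Gholami et al. [1] formalized this tradeoff. In their most general setting, several tasks share nodes and links, and the controller acts without channel state information (CSI). It maximizes average accuracy subject to an average bottleneck delay constraint for each task.

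Their main result [1, Thm. 4] bounds the optimality gap of a dual descent algorithm. When all tasks are active and the step size tends to zero, the bound tends to

$$C_{\rm gap}+(W+C_{\rm gap})\,\frac{\delta-\delta^*}{\gamma-\delta^+}.\tag{1}$$

Here $W$ is the range of the aggregate accuracy, $\gamma$ is the feasibility margin, and $\delta,\delta^*,\delta^+$ describe estimation errors. The term $C_{\rm gap}$ is the error of block coordinate descent on a non-convex problem. It enters as an assumption, and no bound on it is proved.

The non-convexity matters even when nothing is random. For example, let two tasks send unit activations over a link of capacity $3/2$, with delay target $3/4$ and accuracy equal to the compression rate. No fixed feasible configuration has mean accuracy above $9/16$. Now let the tasks take turns, one sending uncompressed on two thirds of the link while the other compresses to $1/4$. Both meet the target on average, and the mean accuracy is $5/8$.

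We prove the following.

- **Both terms of (1) can be removed.** Assume strict feasibility and channels that are i.i.d. given an observed, recurrent mode, with a known second-moment bound. Our controller then has an arbitrarily small gap, with explicit finite-horizon bounds (Theorem 1).
- **The non-convex step admits approximation schemes.** For bounded pipeline depth, these cover every fixed network with any number of tasks, bounded-degree planar and bounded-density geometric networks, and arbitrary networks with sufficiently light tasks (Theorem 2).
- **There is no such scheme in general.** Unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time controller attains a small constant gap within polynomially many slots on all networks (Theorem 3). Our convergence time is optimal in $\epsilon$ up to logarithms (Theorem 4).
- **The earlier guarantee needs a stronger hypothesis.** A pessimistic estimator allowed in [1] can make dual descent miss its delay target in every slot (Proposition 1).

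Section 2 discusses earlier work. Section 3 develops the controller and its solvers, Section 4 gives the lower bounds, and Section 5 lists open questions. All proofs are in the appendices.

## 2 Related Work

**Model Distributed Inference.** The model and the optimization problem are those of [1], the closest earlier work. That paper also solves the case of known CSI by convex programming. Archer et al. [14] study the complexity of partitioning a model into pipeline stages. Like [1], we take the partition as given.

**Learning under Long-Term Constraints.** Drift-plus-penalty [2] is the standard method for time-average constraints, and Neely [3] learns the expectations it needs from past samples. Sublinear regret and violation are known for convex problems [4, 5]. They are also known for general problems with bounded costs, given an optimization or learning oracle [6–8]. These results do not settle the present problem: it is non-convex, delays grow without bound as shares shrink, and the oracle is itself NP-hard to approximate.

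We borrow multiplicative prices from [9, 10], constraint tightening from [11], and median-of-means estimation from the literature surveyed in [13]. Garg and Könemann [10] handle large costs by shortening steps, which is impossible when slots have fixed length. We instead mix in a fixed allocation, a device reminiscent of uniform exploration [12].

**Approximation Schemes.** Hardness on general graphs and approximability on geometric ones is a familiar pattern in wireless scheduling [15]. Our solvers adapt discretization over tree decompositions [16], shifting [17, 18], and iterative rounding [19, 20]. The extra difficulty here is that no task can be discarded, since its delay would be infinite. Our hardness proof starts from a theorem of Jonsson, Krokhin and Kuivinen [21].

## 3 Methodology

### 3.1 System Model

**Tasks and Resources.** There are $K$ tasks on a directed network $G$. Each follows a given path with at most $L$ stages. We call stages and hops *operations*, and nodes and links *resources*. Task $k$ has operation set $J_k$, and operation $j$ has size $a_j>0$ and runs on resource $r(j)$.

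A hop has a compression rate $\eta_j\in[\eta_j^{\min},1]$, and a link has capacity $c_r(t)>0$ in slot $t$. For a stage we set $\eta_j=\eta_j^{\min}=1$, and for a node $c_r=1$. Let $\underline\eta=\min_j\eta_j^{\min}>0$.

**Actions.** The *demand* in slot $t$ consists of the active tasks $\mathcal K(t)$ and their target throughputs $R_k(t)$. We write $b_k(t)=1/R_k(t)$ and choose the time unit so that $b_k(t)\le1$.

An *action* $x=(\eta,s)$ gives each active operation a rate and a share $s_j\in(0,1]$. The *load* $\sum_{j:r(j)=r}s_j$ of each resource must be at most $1$. Aggregate accuracy and bottleneck delay are

$$U(x)=\sum_{k\in\mathcal K(t)}w_kA_k(\eta_k),\qquad D_k(x,c)=\max_{j\in J_k}\frac{a_j\eta_j}{s_jc_{r(j)}},$$

where $w_k>0$ and $\eta_k$ collects the rates of task $k$. Inactive tasks have $D_k=b_k=0$. We write $D_{{\rm act},k}(t)$ for the realized delay.

**Problem 1** ([1, Problem 4]). Maximize the expected average of $U$ over $T$ slots, subject to

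$$\sum_{t=1}^T\mathbb E\big[D_{{\rm act},k}(t)-b_k(t)\big]\le0\qquad\text{for all }k.\tag{2}$$

### 3.2 No-CSI Design

The algorithms of [1] substitute a point estimate $\hat c$ into $D_k$ and assume a one-sided bound on the resulting error. This is not enough, because a pessimistic estimate for one link can hide another link.

**Proposition 1.** *There is a single-task instance with constant channels that satisfies Assumptions 1–5 of [1], on which the dual descent algorithm of [1], with full shares and exact primal steps, incurs twice the target delay in every slot.*

Appendix A gives the instance. We therefore forecast the expected delay itself.

In slot $t$ the controller sees a *mode* $y(t)\in[S]$, such as a quantized channel estimate. It then sees the demand and acts, and it observes $c(t)$ afterwards. Actions do not affect these processes. Let $\mathcal G(t)$ be the history up to and including $y(t)$. Let $\mathcal F(t)$ also contain the demand and any random choices of slot $t$.

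**Assumption 1 (Accuracy).** Each $A_k$ is measurable, takes values in $[A_k^{\min},A_k^{\max}]$, and is either concave or non-decreasing. We set $W=\sum_kw_k(A_k^{\max}-A_k^{\min})>0$.

**Assumption 2 (Channels).** Given $\mathcal F(t)$, the vector $c(t)$ has an unknown law that depends only on $y(t)$. In every mode, $\mathbb E[c_r^{-2}]\le\kappa^2\mathbb E[c_r^{-1}]^2<\infty$ for a known $\kappa\ge1$. There is $\nu\in(0,1]$ such that, for each $t$, with probability at least $1-t^{-3}$ the mode $y(t)$ has occurred at least $\lfloor\nu t\rfloor$ times before slot $t$.

We write $d_k(x)$ for the expectation of $D_k(x,c)$ in the current mode.

**Assumption 3 (Margin).** There is $\gamma\in(0,1]$ such that, in every slot, some action $x^\circ$ satisfies $d_k(x^\circ)\le b_k(t)-\gamma$ for all active $k$.

I.i.d. channels have $S=1$ and $\nu=1/2$. Any irreducible finite mode chain satisfies the recurrence condition, because its occupation frequencies concentrate exponentially. Links may be correlated with one another.

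Compared with [1], we assume nothing about an estimator and allow non-concave accuracy, such as the step functions of quantization. We do use $\kappa$ and a lower bound on $\gamma$. We do not treat arbitrary stationary channels. The model of [1] admits them, but its proofs treat the delay of a fixed policy as independent of the multipliers, as in the i.i.d. case.

**Benchmark.** A causal policy $x^*(t)$ is *$H$-admissible* if there are $\mathcal G(t)$-measurable variables $h_k(t)\in[0,H]$ with

$$\mathbb E\big[d_k(x^*(t))-b_k(t)+h_k(t+1)\mid\mathcal G(t)\big]\le h_k(t)\qquad\text{for all }k,t.\tag{3}$$

A policy that meets its targets in conditional expectation in each slot has $H=0$.

We call the environment *stationary* if the modes form an irreducible chain started in equilibrium and, given $\mathcal G(t)$, the joint law of the demand and $y(t+1)$ depends only on $y(t)$. In that case $A^*$ is the supremum of the average accuracy over stationary policies that satisfy (2). Such a policy is a randomized function of the current mode and demand, and it may depend on the channel laws.

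**Reserve Shares.** Put $\Lambda=L/\underline\eta$ and $\mu=\epsilon/\Lambda$, where $\epsilon\in(0,1)$. For active operations define

$$s_j^0=\frac{a_j\eta_j^{\min}}{\sum_{i:r(i)=r(j)}a_i\eta_i^{\min}},\qquad x^+=\big(\eta,(1-\epsilon)s+\epsilon s^0\big).$$

**Lemma 1 (Reserve).** *Under Assumptions 2 and 3, every active task has $d_k(\eta^{\min},s^0)\le L$. Moreover, every action $x$ satisfies*

$$d_k(x^+)\le1/\mu,\qquad(1-\epsilon)\mu\,d_k(x^+)\le\ln\big(1+\mu d_k(x)\big).$$

Appendix B contains the proof. The last inequality lets us update prices linearly in the planned delay, however large it is, while their logarithms still control the delay that is incurred. No second-order drift term arises.

**Delay Forecasts.** Suppose the current mode has occurred $n$ times before slot $t$. Set

$$B=\lceil8\ln(2SKt^4)\rceil,\qquad m=\lfloor n/B\rfloor,\qquad\varphi=8L\kappa/\sqrt m.$$

Forecasts are *available* if $m\ge1$ and $\varphi\le1/2$. In that case, split the first $Bm$ channel samples of this mode into $B$ blocks of size $m$. Let $\hat d_k(x)$ be the median of the block averages of $D_k(x,\cdot)$, divided by $1-\varphi$. One evaluation takes $O(Lt)$ operations.

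**Lemma 2 (Forecasts).** *Under Assumption 2, fix $t\le T$ and put $\Gamma=\ln(2SKT)$ and $\beta_t=300L\kappa\sqrt{\Gamma/(\nu t)}$.*

1. *With probability at least $1-t^{-3}$, forecasts are unavailable or $\hat d_k\ge d_k$ for all tasks and actions.*
2. *If $\beta_t\le1/4$, then with probability at least $1-2t^{-3}$ forecasts are available and $d_k\le\hat d_k\le(1+\beta_t)d_k$ for all tasks and actions.*

This is proved in Appendix C.

**Primal Step.** An *$\epsilon$-solver* receives prices $q_k>0$ and can evaluate $A_k$ and $\hat d_k$. It returns an action $x$ with the following property. Whenever $\hat d_k\le\alpha d_k$ for all active $k$, every action $x'$ satisfies

$$U(x)-\sum_{k\in\mathcal K(t)}q_k\hat d_k(x)\ \ge\ U(x')-\epsilon W-\alpha\sum_{k\in\mathcal K(t)}q_k\big[(1+\epsilon)d_k(x')+\epsilon\big].\tag{4}$$

Section 3.3 constructs such a solver for every network.

> **Algorithm 1: Multiplicative Prices with Reserve Shares**
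>
> Initialize $q_k(1)=\mu W/K$. In slot $t$:
>
> 1. **Plan.** If forecasts are available, obtain $x(t)$ from an $\epsilon$-solver. Set $g_k=\hat d_k(x(t))-(1-3\epsilon)b_k(t)$ for active tasks and $g_k=0$ for the others.
> 2. **Fall back.** If forecasts are unavailable or $\sum_kq_k(t)g_k>2W$, reset $x(t)=(\eta^{\min},s^0)$, execute it, and keep all prices.
> 3. **Execute and update.** Otherwise execute $x(t)^+$ and set $q_k(t+1)=q_k(t)(1+\mu g_k)$.

In both cases the accuracy earned is $U(x(t))$.

**Theorem 1 (Multi-Task Bounds without Residual Terms).** *Suppose Assumptions 1–3 hold and $0<\epsilon\le\gamma/24$. For an absolute constant $C$, Algorithm 1 satisfies the following on every network and for every $T$, with $\Gamma=\ln(2SKT)$.*

***Constraint Satisfaction:*** *for every task $k$,*
$$\sum_{t=1}^T\mathbb E\big[D_{{\rm act},k}(t)-(1-\epsilon)b_k(t)\big]\le C\Gamma\Big(\frac\Lambda\epsilon+\frac{L^3\kappa^2}{\nu\gamma^2}\Big).$$

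***Price Stability:***
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\sum_{k\in\mathcal K(t)}q_k(t)\le\frac{6W}\gamma.$$

***Optimality Gap:*** *for every $H$-admissible policy $x^*$,*
$$\frac1T\sum_{t=1}^T\mathbb E\big[U(x^*(t))-U(x(t))\big]\le\frac{CW}\gamma\Big((1+H)\epsilon+L\kappa\sqrt{\frac\Gamma{\nu T}}\Big).$$

**Corollary 1.** *Suppose in addition that the environment is stationary and $\mathbb E\,b_k(t)\ge\rho>0$ for all $k$. Treat $L,\underline\eta,\kappa,\gamma,\rho$ and the mode chain as fixed. There is $T_0=O(\epsilon^{-2}\log(K/\epsilon))$ such that, for all $T\ge T_0$, constraint (2) holds exactly and the expected average accuracy is at least $A^*-O(\epsilon W)$.*

Appendix D proves both statements. Unlike (1), the long-run gap tends to zero with $\epsilon$. The topology does not enter the bounds and affects only the cost of the primal step.

### 3.3 Solving the Primal Step

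The *resource graph* joins two resources when some task uses both. A network is *$\Delta$-geometric* if its nodes have given positions in $\mathbb R^3$, links have length at most $1$, and each unit cube holds at most $\Delta$ nodes. Tasks are *$\sigma$-light* if, in every mode, $d_k\le\sigma$ when all rates and shares of task $k$ are set to $1$. Many light tasks can still congest a link.

Running times below count evaluations of $A_k$ and $\hat d_k$ as single steps. They omit factors polynomial in the bit length of the data.

**Theorem 2 (Approximation Schemes).** *Suppose Assumptions 1–3 hold and $0<\epsilon\le1$. Let $M=\lceil16KL/(\epsilon\underline\eta)\rceil$. There are deterministic $\epsilon$-solvers with the following running times.*

- *(a) $M^{O(\omega+L)}$ on every network, where $\omega$ is the treewidth of the resource graph.*
- *(b) $M^{f(\epsilon,L,\Delta)}$, for some function $f$, on planar networks of maximum degree $\Delta$ and on $\Delta$-geometric networks.*
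- *(c) $M^{O(L)}$ on every network, if the tasks are $\sigma$-light with $\sigma\le\epsilon^2/(32L)$.*

The constructions are in Appendix E. For fixed $L$ and $\underline\eta$, part (a) is polynomial in $K$ and $1/\epsilon$ on every fixed network. The same holds on line networks of any length, where $\omega<3L$. For i.i.d. channels and stationary demand, part (c) gives a long-run gap of $O(W\sqrt{L\sigma}/\gamma)$ on any topology, provided $\sqrt{32L\sigma}\le\gamma/24$.

## 4 Worst-Case Evaluation

We assess these guarantees through lower bounds and report no experiments.

**Theorem 3 (Computational Limits).** *Consider instances with known constant channels and demand, linear accuracy, $\underline\eta=1/4$, $b_k=3/4$ and $\gamma=5/12$. There is a constant $\epsilon_0>0$ such that (a) and (b) hold both on stars with $L=3$ and on bounded-degree networks with $L=4$, with $W=\Theta(K)$.*

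- *(a) It is NP-hard to approximate $A^*$ within $\epsilon_0W$. The same holds for $\max_x\big[U(x)-\sum_kq_kD_k(x,c)\big]$ at given prices $q$.*
- *(b) Unless $\mathrm{RP}=\mathrm{NP}$, no randomized controller with polynomial time per slot guarantees, at a polynomial horizon, expected average accuracy at least $A^*-\epsilon_0W$ and expected average excess delay at most $\epsilon_0$ for each task.*
- *(c) On a single link, $A^*$ cannot be approximated within $\epsilon W$ in time polynomial in the input length and $\log(1/\epsilon)$, unless $\mathrm P=\mathrm{NP}$.*

Appendix F gives the reductions. By (a), every deterministic polynomial-time primal solver has $C_{\rm gap}=\Omega(K)$ in the worst case over instances and prices, unless $\mathrm P=\mathrm{NP}$. Stars are planar, so neither planarity nor bounded degree suffices alone in Theorem 2(b).

**Theorem 4 (Statistical Limits).** *For every $T\ge100$ there are two single-task instances that differ only in their i.i.d. channel law and satisfy Assumptions 1–3 with parameters independent of $T$. Any controller that satisfies (2) on both has optimality gap at least $e^{-5}/(4\sqrt{T\ln T})$ on one of them.*

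This is proved in Appendix G. It shows that the factor $\epsilon^{-2}$ in Corollary 1 is necessary up to logarithms.

## 5 Conclusion

Under our channel model, the estimator term in (1) can be removed on every network. For bounded pipeline depth, the solver term can be made arbitrarily small in polynomial time on several natural classes of networks, and doing so in general is NP-hard.

Our solvers are exponential in $L$, and we have not tuned them for practical use. Three questions remain open: the best polynomial-time gap as a function of $\sigma$, general stationary channels, and feedback that reveals only the bottleneck delay.

## A Proof of Proposition 1

Take three stages of size $1/4$ on distinct nodes, and two hops of size $1$ with minimum rate $1/4$. Let

$$c=(1,1),\qquad\hat c=(1/4,1),\qquad b=1/2,\qquad A(\eta)=(\eta_1+\eta_2)/2.$$

With full shares, the true delay is $D=\max(\eta_1,\eta_2)$ and the estimated delay is $\hat D=4\eta_1\ge1$.

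The error $E=D-\hat D$ is never positive, so Assumption 3 of [1] holds with arbitrarily small $\delta,\delta^+$. The accuracy is linear, delays are bounded, the margin is $1/4$, and $C_{\rm gap}=0$. Since $\hat D$ does not involve $\eta_2$, the primal step chooses $\eta_2=1$ for every multiplier. Hence $D=1$ in every slot. ∎

The step that fails is in Part B of [1, Apps. E and F], which uses $E(\eta)-E(\eta^{\min})\le\max\{0,E(\eta)\}$. At $\eta=(1/4,1)$ this reads $3/4\le0$.

## B Proof of Lemma 1

Let $m_r=\mathbb E[1/c_r]$ in the current mode. For an active operation $j\in J_k$ on resource $r$, Assumption 3 gives $a_j\eta_j^{\min}m_r/s_j^\circ\le d_k(x^\circ)\le1$. Multiplying by $s_j^\circ$ and summing over the operations on $r$ gives $m_r\sum_ja_j\eta_j^{\min}\le1$.

Under the shares $s^0$, operation $j$ therefore has mean duration at most $\eta_j/\eta_j^{\min}$. Stage durations are deterministic, so their maximum is at most $1$. Adding the at most $L-1$ hops yields $d_k(\eta^{\min},s^0)\le L$ and $d_k(\eta,s^0)\le\Lambda$.

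For fixed $\eta$ and $c$, the function $1/D_k$ is a minimum of linear functions of $s$, and hence is concave. Thus

$$D_k(x^+,c)\le\mathfrak h\big(D_k(x,c),D_k((\eta,s^0),c)\big),\qquad\mathfrak h(u,v)=\Big(\frac{1-\epsilon}u+\frac\epsilon v\Big)^{-1}.$$

The weighted harmonic mean $\mathfrak h$ is concave and increasing. Jensen's inequality gives $d_k(x^+)\le\mathfrak h(d_k(x),\Lambda)$, that is,

$$\frac1{d_k(x^+)}\ge\frac{1-\epsilon}{d_k(x)}+\mu.$$

It follows that $d_k(x^+)\le1/\mu$ and

$$(1-\epsilon)\mu\,d_k(x^+)\le\frac{\mu d_k(x)}{1+\mu d_k(x)}\le\ln\big(1+\mu d_k(x)\big).\qquad∎$$

## C Proof of Lemma 2

Fix a mode and a task. The mode is known before $c(t)$ is drawn, so successive samples in this mode are i.i.d. If there are only finitely many, extend them by independent copies.

Let $Y_0=1$. For hop $i$ on link $r$, let $Y_i=c_r^{-1}/\mathbb E[c_r^{-1}]$. For each action we can write $D_k=f_v(Y):=\max_iv_iY_i$ with $v\ge0$, and then $d_k\ge\max_iv_i$. By homogeneity, the relative error of a block average is, for all actions at once, at most

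$$\Theta=\sup_{0\le v\le1}\Big|\frac1m\sum_{u=1}^mf_v(Y^u)-\mathbb Ef_v(Y)\Big|.$$

For a class $F$, let $\mathcal R(F)=\mathbb E\sup_{f\in F}\frac1m\sum_u\varsigma_uf(Y^u)$, where the $\varsigma_u$ are independent uniform signs. We use two standard facts [22]. Each one-sided expected uniform deviation is at most $2\mathcal R(F)$, and composition with a 1-Lipschitz function does not increase $\mathcal R$.

Since $\max(f,g)=(f+g+|f-g|)/2$, the quantity $\mathcal R$ is subadditive under maxima. The class $\{v_iY_i:0\le v_i\le1\}$ has

$$\mathcal R=\tfrac12\mathbb E\Big|\frac1m\sum_u\varsigma_uY_i^u\Big|\le\frac\kappa{2\sqrt m}.$$

Both one-sided deviations are nonnegative because $v=0$ is allowed. Hence $\mathbb E\Theta\le2L\kappa/\sqrt m=\varphi/4$, and a block has $\Theta>\varphi$ with probability at most $1/4$.

By Hoeffding's inequality, at least half of the blocks have $\Theta>\varphi$ with probability at most $e^{-B/8}$. Take a union bound over modes, tasks and $m\le t$. Outside an event of probability $SKte^{-B/8}\le t^{-3}$, available forecasts satisfy

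$$d_k\le\hat d_k\le\frac{1+\varphi}{1-\varphi}\,d_k\le(1+4\varphi)d_k.$$

This proves the first claim.

For the second, note that $B\le34\Gamma$ and that $\beta_t\le1/4$ implies $\nu t\ge B$. With probability at least $1-t^{-3}$ we have $n\ge\lfloor\nu t\rfloor$. Then $m\ge\nu t/(68\Gamma)$, so $4\varphi\le\beta_t$. ∎

## D Proof of Theorem 1 and Corollary 1

Fix $T$, and let $t_0$ be the number of slots $t\le T$ with $\beta_t>\gamma/4$. Since $\sum_{t\le T}\beta_t\le2T\beta_T$,

$$t_0\le\frac{8T\beta_T}\gamma,\qquad t_0=O\Big(\frac{L^2\kappa^2\Gamma}{\nu\gamma^2}\Big).\tag{5}$$

A slot $t_0<t\le T$ is *good* if the event of Lemma 2(2) holds, and *bad* otherwise. It is bad with probability at most $2t^{-3}$. Define

$$\Phi(t)=\sum_{k=1}^Kq_k(t),\qquad Q_t=\sum_{k\in\mathcal K(t)}q_k(t),\qquad Z_t=\frac{\Phi(t+1)-\Phi(t)}\mu.$$

Each update multiplies a price by at least $1-\mu>0$. The fallback rule ensures $Z_t\le2W$, and $\Phi(1)=\mu W$. Therefore

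$$\Phi(t)\le2\mu Wt,\qquad\sum_{u\le t}Z_u\ge-W.\tag{6}$$

**Part A: Price Stability.** Put $\alpha_t=(1+\beta_t)(1+\epsilon)$ and $\epsilon_t=\beta_t+6\epsilon$. Both decrease in $t$. For $t>t_0$ we have $1\le\alpha_t\le2$ and $\epsilon_t\le\gamma/2$.

In a good slot, let $x$ be the solver's output and apply (4) with $\alpha=1+\beta_t$. Since $(\alpha_t-1+3\epsilon)b_k+(1+\beta_t)\epsilon\le\epsilon_t$, every action $x'$ satisfies

$$U(x')-U(x)+\sum_kq_kg_k\le\epsilon W+\epsilon_tQ_t+\alpha_t\sum_kq_k\big(d_k(x')-b_k\big).\tag{7}$$

Taking $x'=x^\circ$ gives $\sum_kq_kg_k\le2W-\gamma Q_t/2$. So a good slot never falls back, and in it $Z_t=\sum_kq_kg_k$. Combining this with (6),

$$\sum_{u\le t,\ u\text{ good}}Q_u\le\frac{6Wt}\gamma\qquad\text{for all }t\le T.\tag{8}$$

By (6), $Q_t\le Wt$ in every slot. Hence

$$\mathbb E\sum_{t\text{ bad}}(W+Q_t)=O(W).\tag{9}$$

The first $t_0$ slots contribute at most $Wt_0^2$ to $\sum_tQ_t$, which is $o(T)$. Together with (8) and (9), this proves price stability.

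**Part B: Constraint Satisfaction.** Fix $k$. Let $\bar d(t)=\mathbb E[D_{{\rm act},k}(t)\mid\mathcal F(t)]$ and $\ell(t)=\ln\big(q_k(t+1)/q_k(t)\big)$.

Consider a slot without fallback in which $k$ is active, and write $b'=(1-3\epsilon)b_k(t)$. Then $1+\mu g_k\ge(1+\mu\hat d_k)(1-\mu b')$. Since $\mu\le\epsilon$ and $1-3\epsilon\le(1-\epsilon)^3$,

$$\ln(1-\mu b')\ge-\frac{\mu b'}{1-\mu}\ge-(1-\epsilon)^2\mu\,b_k(t).$$

If $\hat d_k\ge d_k$, Lemma 1 now gives

$$\bar d(t)-(1-\epsilon)b_k(t)\le\frac{\ell(t)}{(1-\epsilon)\mu}.\tag{10}$$

The remaining slots are of three kinds.

- If $k$ is inactive, both sides of (10) vanish.
- If there is no fallback but the forecast underestimates, (10) holds with an extra $1/\mu$ on the right, because $\bar d(t)\le1/\mu$. By Lemma 2(1), there are $O(1)$ such slots in expectation.
- In a fallback slot, (10) holds with an extra $L$. By Part A, there are at most $t_0+O(1)$ such slots in expectation.

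By (6), $\sum_{t\le T}\ell(t)\le\ln(4KT)=O(\Gamma)$. Summing over $t$ gives the bound $O(\Gamma/\mu+Lt_0+L)$, and (5) completes this part.

**Part C: Optimality Gap.** In good slots, use (7) with $x'=x^*(t)$. In all other slots, $U(x^*(t))-U(x(t))+Z_t\le3W$. In bad slots we also add to the right side the nonnegative quantity $2Q_t+\alpha_t\sum_kq_k(d_k(x^*(t))-b_k)$. Summing and using (6),

$$\sum_t\big[U(x^*(t))-U(x(t))\big]\le W+3Wt_0+\epsilon WT+\sum_{t\text{ good}}\epsilon_tQ_t+\sum_{t\text{ bad}}(3W+2Q_t)+\Xi,$$

where $\Xi=\sum_{t>t_0}\alpha_t\sum_kq_k(t)\big(d_k(x^*(t))-b_k(t)\big)$.

Since $\epsilon_t$ decreases, summation by parts with (8) gives

$$\sum_{t\text{ good}}\epsilon_tQ_t\le\frac{6W}\gamma\sum_{t\le T}\epsilon_t\le\frac{6WT}\gamma(6\epsilon+2\beta_T).$$

It remains to bound $\Xi$, and we may assume $t_0<T$. The price $q_k(t)$ is bounded and $\mathcal G(t)$-measurable, so (3) gives

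$$\mathbb E\,\Xi\le\mathbb E\sum_k\sum_{t>t_0}\alpha_tq_k(t)\big(h_k(t)-h_k(t+1)\big).$$

Sum by parts, using $0\le h_k\le H$ and the fact that $\alpha_t\le2$ decreases. The inner sum is at most

$$2H\Big[q_k(t_0+1)+\sum_{t_0<t<T}\big(q_k(t+1)-q_k(t)\big)_+\Big]=2H\Big[q_k(T)+\sum_{t_0<t<T}\big(q_k(t)-q_k(t+1)\big)_+\Big].$$

A price falls only when its task is active, and then by at most $\mu q_k(t)$. By (6), (8) and (9),

$$\mathbb E\,\Xi\le2H\,\mathbb E\Big[\Phi(T)+\mu\sum_{t>t_0}Q_t\Big]=O\Big(\frac{H\epsilon WT}\gamma\Big).$$

Dividing by $T$ and using (5), (9) and $1/T\le\beta_T$ proves the theorem. ∎

**Proof of Corollary 1.** Let $\Pi$ be the transition matrix of the modes and $\pi$ its stationary law. For a feasible stationary policy, put $\bar g_k(y)=\mathbb E[d_k(x^*(t))-b_k(t)\mid y(t)=y]$. Then $\pi\cdot\bar g_k\le0$ and $\bar g_k\ge-1$, so $|\bar g_k|\le1/\min_y\pi(y)$.

The operator $I-\Pi$ is invertible on functions of $\pi$-mean zero. Hence the equation $h_k-\Pi h_k=\bar g_k-\pi\cdot\bar g_k$ has a solution which, after adding a constant, lies in $[0,H]$. Here $H$ depends only on the chain, and $H=0$ if $S=1$. The variables $h_k(y(t))$ satisfy (3), so Theorem 1 applies to every such policy.

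For $T\ge T_0$, the square-root term is $O(\epsilon)$. The right side of the constraint bound is at most $\epsilon\rho T\le\epsilon\sum_t\mathbb E\,b_k(t)$, which gives (2). ∎

## E Proof of Theorem 2

Let $\zeta=\epsilon/8$, so that $2KL/M\le\zeta\underline\eta$. An *option* for a task chooses each $s_j$ from $\{1/M,\dots,1\}$ and each $\eta_j$ from $\{\eta_j^{\min}+i(1-\eta_j^{\min})/M:0\le i\le M\}$. A task has $M^{O(L)}$ options. The *value* of an option is $w_kA_k-q_k\hat d_k$.

**Rounding to Options.** Given an action $x'=(\eta',s')$, we define a *proxy* $\tilde x$ that consists of options. Set $\tilde s_j=\lceil(1-3\zeta)Ms'_j\rceil/M$. There are fewer than $2KL$ operations, so all loads are at most $1-2\zeta$.

If $A_k$ is non-decreasing, round its rates up to the grid. If $A_k$ is concave, let $\mathcal B$ be its domain. The box $(1-1/M)\eta_k'+\mathcal B/M$ lies in $\mathcal B$, and its sides equal the grid spacings, so it contains a grid point $\tilde\eta_k$. By concavity, $A_k(\tilde\eta_k)\ge A_k(\eta_k')-(A_k^{\max}-A_k^{\min})/M$.

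In both cases $\tilde\eta_j\le\eta_j'+1/M\le(1+\zeta)\eta'_j$. Since $(1+\zeta)/(1-3\zeta)\le1+\epsilon$,

$$A_k(\tilde\eta_k)\ge A_k(\eta_k')-\zeta(A_k^{\max}-A_k^{\min}),\qquad d_k(\tilde x)\le(1+\epsilon)d_k(x').\tag{11}$$

**Part A: Bounded Treewidth.** We maximize total value over choices of options with loads at most $1-2\zeta$. Every proxy is a candidate, so (11) implies (4).

A tree decomposition of width at most $2\omega+1$ can be found in time $2^{O(\omega)}$ times a polynomial [23]. Root it. The resources of a task form a clique, so we can assign each task to one bag that contains them all.

For each bag and each vector of loads on its resources, in multiples of $1/M$, store the best value of the tasks assigned in its subtree. These tasks must produce the given loads and respect the load limit elsewhere. A resource that they use outside the bag is used by no other task.

A bag's table therefore follows from those of its children. We maximize over the loads of resources that leave, combine the children by adding load vectors, and insert the bag's own tasks one at a time. Each step takes time $M^{O(\omega+L)}$.

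**Part B: Planar and Geometric Networks.** Ignore link directions and put $P=\lceil12L^2/\epsilon^2\rceil$. For each $i\in\{0,\dots,P-1\}$, form a subgraph $G_i$ as follows.

- In the planar case, run breadth-first search in each component and delete the levels congruent to $i$ modulo $P$. Any $P$ consecutive levels of a planar graph induce a subgraph of treewidth $O(P)$ [17, 24].
- In the geometric case, delete every node with a coordinate whose integer part is congruent to $i$ modulo $P$. Each remaining component has at most $\Delta P^3$ nodes.

In both cases, degrees are $O(\Delta)$, the treewidth of $G_i$ is bounded in terms of $P$ and $\Delta$, and each node is deleted for at most three values of $i$. Call a task *cut* if its path meets a deleted node. Each task is cut for at most a fraction $p=3L/P\le\epsilon^2/(4L)$ of the values of $i$.

Take a tree decomposition of $G_i$ and replace each bag by all resources within distance $L$ of it in $G_i$. The nodes within distance $L$ of a given resource form a connected set, so the new bags containing that resource form a subtree. All resources of an uncut task lie within distance $L$ of its first node. Hence the resource graph of the uncut tasks has treewidth bounded in terms of $\epsilon$, $L$ and $\Delta$.

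For each $i$, apply Part A to the uncut tasks. Give the cut tasks rates $\eta^{\min}$ and shares $2\zeta s^0$. This is a valid action, and we return the best of the $P$ actions.

For the analysis, choose $i$ uniformly and give the uncut tasks their proxies, which cannot increase the total value. The expected accuracy is at least $U(x')-(\zeta+p)W\ge U(x')-\epsilon W$. By Lemma 1, the expected delay of task $k$ is at most

$$(1+\epsilon)d_k(x')+\frac{pL}{2\zeta}\le(1+\epsilon)d_k(x')+\epsilon.$$

This gives (4).

**Part C: Light Tasks.** Call an option *small* if its shares sum to at most $2\zeta$. Given $x'$, first cap every share at $\bar s=\zeta/(2L)$. This increases $d_k$ by at most $\sigma/\bar s\le\epsilon/2$.

The proxy of the capped action uses only small options, since $2L(\bar s+1/M)\le2\zeta$. Its delays are at most $(1+\epsilon)d_k(x')+\epsilon$. It therefore suffices to find an action whose value is at least the optimum of the following linear program.

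The program has a variable $z_o\ge0$ for each small option $o$ and maximizes total value. The variables of each task sum to $1$. For each resource $r$ it requires $\sum_os_r(o)z_o\le1-2\zeta$, where $s_r(o)$ is the load that $o$ places on $r$.

Find an optimal vertex and permanently delete the options with $z_o=0$. If each task has one option left, stop. Otherwise, let $m'$ be the number of resource constraints still present. A vertex has at most $|\mathcal K(t)|+m'$ positive variables. Summing over surviving options,

$$1\le\sum_o(1-z_o)\le m'.$$

Options are small, so the quantities $\sum_os_r(o)(1-z_o)$ sum to at most $2\zeta m'$ over the remaining resources. For some such $r$ this quantity is at most $2\zeta$, and then $\sum_os_r(o)\le1$. No choice of surviving options can overload $r$. Drop its constraint and repeat.

The optimum never decreases, and each round drops a constraint. We end with a valid action of the required value. ∎

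## F Proof of Theorem 3

**Part A: A Family of Instances.** Each task has one or two *main* hops of equal positive integer size, on distinct *main* links. Its weight $w_k$ is their total size, and $A_k$ is the mean of their rates. All hops have minimum rate $1/4$, and $b_k=3/4$. A main link $r$ carries only main hops, of even total size $a(r)$, and has capacity $c_r=\frac34a(r)$.

Stages have size $1/(4K)$. Any other link has capacity $16$ and carries at most four unit hops. With equal shares, all these other operations take time at most $1/4$.

Minimum rates and proportional shares give delay $1/3$, so $\gamma=5/12$. With $\bar w=\sum_kw_k$, we have $W=\frac34\bar w$.

Label each task *high* or *low*. A main link is *balanced* if its high hops have total size $a(r)/2$.

Suppose some labelling balances every main link. Give high hops rate $1$ and share $a_j/c_r$. Give low hops rate $1/4$ and share $a_j/(2c_r)$. Each main link then has load $1$, high tasks have delay $1$, and low tasks have delay $1/2$. The opposite labelling is also balanced. Mixing the two equally meets every target and earns $\frac58\bar w$.

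**Part B: An Exact Formula for the Loss.** For any action, put $u_k=\sqrt{A_k}\in[1/2,1]$ and

$$\psi_k=\frac34\Big(\frac{A_k}{D_k}+D_k\Big)-A_k-\frac12=\frac{3(u_k-D_k)^2}{4D_k}+(1-u_k)\Big(u_k-\frac12\Big)\ge0.$$

Let $k(j)$ be the task of hop $j$. For a main link, put $\chi_r=c_r-\sum_{j:r(j)=r}a_j\eta_j/D_{k(j)}$. This is nonnegative because $a_j\eta_j/D_{k(j)}\le s_jc_r$. Also $\sum_r\chi_r=\frac34\bar w-\sum_kw_kA_k/D_k$. Hence

$$\Psi:=\sum_kw_k\psi_k+\frac34\sum_r\chi_r=\frac58\bar w-U+\frac34\sum_kw_k\Big(D_k-\frac34\Big).\tag{12}$$

Averaging (12) over a feasible policy gives $A^*\le\frac58\bar w-\inf\Psi$. At the prices $q_k=\frac34w_k$, the Lagrangian in part (a) equals $\bar w/16-\Psi$. If a balanced labelling exists, then $\min\Psi=0$ and $A^*=\frac58\bar w$.

**Part C: Recovering a Labelling.** Let $\theta=1/(64\max_ra(r))$. Given an action, let $z_k$ be a point of $\{1/2,1\}$ nearest to $u_k$, and call $k$ high if $z_k=1$. We claim that

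$$\text{at most }3\Psi/\theta^2\text{ main links are unbalanced.}\tag{13}$$

Suppose $\psi_k\le\theta^2$. One of $1-u_k$ and $u_k-1/2$ is at least $1/4$, so $|u_k-z_k|\le4\theta^2$. Next, $(u_k-D_k)^2\le\frac43\theta^2D_k$ forces $D_k<2$, and then $|u_k-D_k|\le2\theta$.

The main rates lie in $[1/4,1]$, and their mean is within $8\theta^2$ of the endpoint $z_k^2$. Each of them is thus within $16\theta^2$ of $z_k^2$. These estimates give $D_k\ge1/4$ and $|\eta_j-z_kD_k|\le4\theta$. Therefore $|\eta_j/D_k-z_k|\le16\theta$.

Now suppose $\chi_r\le1/8$ and every task on $r$ has $\psi_k\le\theta^2$. Then

$$\Big|\sum_{j:r(j)=r}a_jz_{k(j)}-c_r\Big|\le\frac14+\frac18<\frac12.$$

The expression inside the absolute value is half the difference between the total high size and $a(r)/2$. That difference is an integer, so it is zero and $r$ is balanced.

At most $\Psi/\theta^2$ tasks have $\psi_k>\theta^2$, and each uses at most two main links. At most $32\Psi/3$ links have $\chi_r>1/8$. This proves (13).

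**Part D: The Reductions.** In 2-in-4-SAT, a clause lists four unnegated variables, possibly with repetition. It is satisfied when exactly two entries are true.

We use the following case of [21, Thm. 3.6]. There are constants $B_0$ and $p_0>0$ such that, with at most $B_0$ occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $p_0$ fraction of the clauses. That theorem applies because the 2-in-4 relation is a core whose idempotent polymorphisms are projections. Indeed, it contains no constant tuple, and projecting out one coordinate gives the not-all-equal relation.

Given a formula with $n$ clauses, create a main link for each clause and each variable that occurs.

- Each occurrence becomes a task with unit hops on its variable link and its clause link.
- A variable with $n_v$ occurrences also gets a *leader* task, with one hop of size $n_v$ on its link.

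Then $\bar w=12n$, $W=\Theta(K)$, and $\theta$ is bounded below by a constant.

To obtain a star with $L=3$, direct the variable links into a hub and the clause links out of it. To obtain bounded degree with $L=4$, make the main links disjoint. Join the head of a variable link to the tail of a clause link whenever the variable occurs in the clause.

A variable link is balanced exactly when all its occurrences have the label opposite to the leader's. A clause link is balanced exactly when two of its occurrences are high. So a satisfying assignment yields a balanced labelling.

Conversely, given a labelling, set a variable true when its leader is low. A clause is satisfied if its own link and its variables' links are balanced. Each unbalanced link affects at most $B_0$ clauses. By (13), in the negative case every action has $\Psi\ge c_0\bar w$, for a constant $c_0>0$.

Take $\epsilon_0=c_0/5$. Both quantities in (a) differ by at least $c_0\bar w>2\epsilon_0W$ between the two cases, which proves (a).

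For (b), simulate the controller and accept if some action has $\Psi<c_0\bar w$. This never happens in the negative case. In the satisfiable case, (12) bounds the expected time average of $\Psi$ by $\epsilon_0W+\frac34\epsilon_0\bar w<c_0\bar w/2$. By Markov's inequality we accept with probability at least $1/2$, so $\mathrm{RP}=\mathrm{NP}$.

For (c), take a PARTITION instance with even sum and use its numbers as hop sizes on one main link. If a partition exists, then $A^*=\frac58\bar w$. Otherwise (13) gives $A^*\le\frac58\bar w-\theta^2/3$, with $\theta=1/(64\bar w)$. Precision $\epsilon=\Theta(\bar w^{-3})$ separates the two cases, and $\log(1/\epsilon)$ is polynomial in the input length. ∎

## G Proof of Theorem 4

Take two stages of size $1/8$ and one unit hop with minimum rate $1/4$. Let $b=1/2$, $w=1$ and $A(\eta)=\min(\eta,1/2)$. Put $\vartheta=(T\ln T)^{-1/2}<1/10$.

The inverse capacity is $1/2$ or $3/2$. It equals $3/2$ with probability $1/2$ under $\mathbb P_0$ and with probability $1/2+\vartheta$ under $\mathbb P_1$. Its means are $1$ and $1+\vartheta$. Both instances satisfy the assumptions with $\kappa=2$ and $\gamma=1/5$.

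Let $V=\frac1T\sum_t(1/2-\eta(t))_+\in[0,1/4]$. Under $\mathbb P_0$ we have $A^*=1/2$, so the optimality gap is $\mathbb E_0V$. Under $\mathbb P_1$, the rate $\eta(t)$ is independent of $c(t)$, so (2) forces $\frac1T\sum_t\mathbb E_1\eta(t)\le1/(2+2\vartheta)$. Hence $\mathbb E_1V\ge\vartheta/3$.

Under $\mathbb P_1$, the log-likelihood ratio $\ln(d\mathbb P_1/d\mathbb P_0)$ is a sum of $T$ independent terms. Each has mean at most $4\vartheta^2$ and range at most $5\vartheta$. Since $4\vartheta^2T\le1$, Hoeffding's inequality shows that the sum exceeds $5$ with probability at most $T^{-32/25}\le1/T$. Therefore

$$\frac\vartheta3\le\mathbb E_1V\le e^5\,\mathbb E_0V+\frac1{4T}.$$

As $\vartheta\ge3/T$, we conclude that $\mathbb E_0V\ge e^{-5}\vartheta/4$. ∎
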